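# Global convergence of a derivative-free RMIL conjugate gradient method for constrained monotone equations that need not have a solution

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fang proved that a derivative-free RMIL projection method for $F(x)=0$, $x\in\Omega$, satisfies $\liminf\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz continuous and a solution exists. We analyze the method without assuming a solution. Let $F$ be monotone and uniformly continuous relative to $1+\|F\|$. For $\Omega=\mathbb R^n$, the unmodified method stops for every positive tolerance if and only if $\inf\|F\|=0$. For a general closed convex set, and with a positive floor in the line search, $\liminf\|F(x_k)\|=0$ holds under an asymptotic solvability condition, for instance if $\inf_\Omega(1+\|x\|)\|F(x)\|=0$. Examples show that the floor, the uniformity and the weight $1+\|x\|$ cannot be dropped from this statement. For Lipschitz $F$ and a line search clipped on both sides, the cumulative squared residual is equivalent on every instance to that of the exact projected proximal point iteration, up to constant factors in its value and in the iteration count. This gives a necessary and sufficient condition for mean-square convergence.

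**Keywords:** nonlinear monotone equations; conjugate gradient method; hyperplane projection technique; inconsistent problems; proximal point method

**Mathematics Subject Classification:** 90C56, 90C30, 47H05

## 1. Introduction

We study the constrained system

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex. Throughout, $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone:

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in\mathbb R^n. \tag{1.2}$$

In computation one seeks a feasible point with a small residual. Such points may exist although (1.1) has no solution. This happens when a singular system is slightly perturbed, or when the residual vanishes only at infinity, as in logistic regression with separable data.

Many derivative-free methods for (1.1) use the hyperplane projection technique of Solodov and Svaiter [1]. Zhang and Zhou [2] combined it with spectral gradient directions, and Li and Li [3] with conjugate gradient directions. Yin *et al.* [4] introduced a clipped line search that interpolates between those of [2] and [3]. Fang [5] adapted the RMIL direction of Rivaie *et al.* [6] and proved [5, Theorem 3.4] that $\liminf\|F(x_k)\|=0$ if (1.1) is solvable and $F$ is Lipschitz continuous.

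For related methods, the Lipschitz assumption is known to be unnecessary. Ibrahim *et al.* [7] treated non-Lipschitz pseudomonotone mappings. Jin *et al.* [8] described a general framework in which the whole sequence converges, and Hamiss *et al.* [9] gave a recent spectral variant. All these results assume a solution. Their proofs rest on the decrease of the distance from the iterates to that solution.

Without a solution, the established theory concerns nonexpansive iterations. By the work of Pazy [10] and of Bruck and Reich [11], the residuals of the exact unconstrained proximal point method tend to the least-norm element of the closure of the range of $F$. That theory does not cover the methods above, whose steps involve backtracking and may depend on earlier directions. For their hybrid projection-proximal method, Solodov and Svaiter [12] showed that the iterates are unbounded when no zero exists, but this gives no information on the residuals. We know of no published residual convergence theorem for the methods of [2–5, 7–9] that dispenses with solvability.

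We prove the following results. The first two assume the continuity condition (3.3), which is weaker than uniform continuity.

- For $\Omega=\mathbb R^n$, the unmodified method of [5] stops for every positive tolerance if and only if $\inf\|F\|=0$ (Corollary 3.6).
- For general $\Omega$, with a positive floor in the line search, the conclusion of [5, Theorem 3.4] holds for all *asymptotically solvable* problems, with a dimension-free iteration bound (Theorem 3.5).
- For Lipschitz $F$ and a line search clipped on both sides, we determine the order of $\sum_{k<N}\|F(x_k)\|^2$ on every instance, solvable or not, up to a linear rescaling of $N$ (Theorem 3.7).

The proofs replace the fixed solution by a moving point that follows a projected proximal sequence. The idea of comparing two discrete trajectories on the clock given by their step sizes goes back to Kobayashi [13]; see Peypouquet and Sorin [14]. The comparison used here allows projections and arbitrary trial points, and it controls the residuals as well as the distance between the trajectories.

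Section 2 states the algorithm and Section 3 analyzes it. Section 4 gives counterexamples, Section 5 gives applications, and Section 6 concludes. We write $\|\cdot\|$ for the Euclidean norm, $P_\Omega$ for the projection onto $\Omega$, and $N_\Omega(x)$ for the normal cone at $x$.

## 2. Algorithm

Put $F_k=F(x_k)$ and $y_{k-1}=F_k-F_{k-1}$. The direction of [5] is $d_0=-F_0$ and, for $k\ge1$,

$$d_k=-F_k+\beta_k\Big(d_{k-1}-\frac{F_k^Td_{k-1}}{\|F_k\|^2}F_k\Big),\qquad \beta_k=\frac{F_k^Ty_{k-1}}{\|d_{k-1}\|^2}. \tag{2.1}$$

The vector in parentheses is the component of $d_{k-1}$ orthogonal to $F_k$. Hence

$$F_k^Td_k=-\|F_k\|^2,\qquad \|d_k\|\ge\|F_k\|,\qquad \|d_k+F_k\|\le\frac{\|y_{k-1}\|}{\|d_{k-1}\|}\|F_k\|, \tag{2.2}$$

where the last inequality is for $k\geq 1$.

We write the line search in the clipped form of [4]. For $0\le\zeta_1\le\zeta_2\le\infty$ with $\zeta_1<\infty$ and $\zeta_2>0$, let

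$$\pi(t)=\min\{\zeta_2,\max\{\zeta_1,t\}\}.$$

**Algorithm 2.1.**

**Step 0:** Fix $\sigma,s>0$, $\rho\in(0,1)$, $\gamma\in(0,2)$, $\epsilon\ge0$, the bounds $\zeta_1,\zeta_2$, and $x_0\in\Omega$. Let $k=0$.

**Step 1:** If $\|F_k\|\le\epsilon$, return $x_k$.

**Step 2:** Compute $d_k$ from (2.1).

**Step 3:** Let $\alpha_k$ be the largest $\alpha\in\{s,s\rho,s\rho^2,\dots\}$ with

$$-F(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\,\pi\big(\|F(x_k+\alpha d_k)\|\big)\|d_k\|^2. \tag{2.3}$$

Put $z_k=x_k+\alpha_kd_k$ and $g_k=F(z_k)$.

**Step 4:** If $z_k\in\Omega$ and $\|g_k\|\le\epsilon$, return $z_k$. Otherwise put

$$x_{k+1}=P_\Omega[x_k-\lambda_kg_k],\qquad \lambda_k=\gamma\frac{g_k^T(x_k-z_k)}{\|g_k\|^2}, \tag{2.4}$$

increase $k$ by one, and go to Step 1.

The choice $\zeta_1=0$, $\zeta_2=\infty$ gives the method of [5], which we call the *unmodified method*. (It is immaterial below whether the stopping tests are strict.) A floor $\zeta_1>0$ changes the line search only at trial points with residual below $\zeta_1$.

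Step 3 is finite: as $\alpha\downarrow0$, the left side of (2.3) tends to $\|F_k\|^2>0$ and the right side tends to zero. Iteration $k$ is *completed* if (2.4) is executed. Asymptotic statements refer to infinite runs. A finite run with $\epsilon=0$ ends at an exact solution.

Suppose that $\zeta_1>0$. Then $g_k\ne0$ by (2.3), and we define

$$r_k=\|x_k-z_k\|,\qquad \ell_k=\frac{g_k^T(x_k-z_k)}{\|g_k\|},\qquad m=\frac1{\sigma\zeta_1}.$$

By (2.3), (2.4) and the Cauchy–Schwarz inequality,

$$0<\ell_k\le r_k,\qquad \lambda_k\|g_k\|=\gamma\ell_k,\qquad \ell_k\|g_k\|\ge\sigma\pi(\|g_k\|)r_k^2\ge r_k^2/m. \tag{2.5}$$

It follows that

$$r_k\le m\|g_k\|,\qquad \lambda_k\le2m, \tag{2.6}$$

and that

$$\ell_k\ge\sigma r_k^2\quad\text{and}\quad r_k\le1/\sigma\qquad\text{if }\zeta_2=\infty. \tag{2.7}$$

## 3. Convergence analysis

In this section $\zeta_1>0$, except in Corollary 3.6.

We use Minty's theorem [15]: for continuous monotone $F$, the map $I+F$ is a bijection of $\mathbb R^n$. Let $J=(I+F)^{-1}$. For $u\in\Omega$, define the *reference sequence* by

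$$u_0=u,\qquad w_j=Ju_j,\qquad h_j(u)=F(w_j)=u_j-w_j,\qquad u_{j+1}=P_\Omega[w_j]. \tag{3.1}$$

It is used only in the analysis. For $N\ge1$, put

$$\Delta_N=\inf_{u\in\Omega}\Big\{\frac{\|u-x_0\|^2}{N}+\max_{0\le j<N}\|h_j(u)\|^2\Big\}. \tag{3.2}$$

Note that $N\Delta_N$ is nondecreasing in $N$.

**Assumption 3.1.** *(1) Problem (1.1) is asymptotically solvable, meaning that $\liminf_{N\to\infty}\Delta_N=0$.*

*(2) There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$ such that*

$$\|F(y)-F(x)\|\le(1+\|F(x)\|)\,\omega(\|y-x\|),\quad\forall x\in\Omega,\ y\in\mathbb R^n. \tag{3.3}$$

Part (1) does not depend on $x_0$, and Lemma 3.2 gives simple tests for it. Part (2) holds for every uniformly continuous map. By Gronwall's inequality, it also holds with $\omega(t)=e^{Lt}-1$ for every $C^1$ map with $\|F'\|\le L(1+\|F\|)$, such as the componentwise exponential.

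All constants below depend only on $\sigma,s,\rho,\gamma,\zeta_1,\zeta_2$, on $\omega$ or the Lipschitz constant $L$, and on any displayed argument. They do not depend on $n$, $\Omega$ or $x_0$.

A *chain* is a finite or infinite sequence $(x_k,z_k,\lambda_k)$ with $x_0\in\Omega$, $z_k\in\mathbb R^n$, $\lambda_k>0$ and $x_{k+1}=P_\Omega[x_k-\lambda_kg_k]$, where $g_k=F(z_k)$. Put $T_k=\sum_{i<k}\lambda_i$, and let $x(t)$ be the piecewise linear path with $x(T_k)=x_k$. For $T_k\le t<T_{k+1}$, set $z(t)=z_k$, $g(t)=g_k$, and

$$a(t)=g_k^T(x_k-z_k)-\tfrac12\lambda_k\|g_k\|^2,\qquad e(t)=\|x_k-z_k\|+\lambda_k\|g_k\|.$$

**Lemma 3.1.** *Consider two chains, the second marked by tildes, each of which covers $[0,T]$ in finitely many steps. Then*

$$\tfrac12\|x(T)-\tilde x(T)\|^2+\int_0^T(a+\tilde a)\,dt\le\tfrac12\|x_0-\tilde x_0\|^2+\int_0^T\big(\|g\|\tilde e+\|\tilde g\|e\big)\,dt. \tag{3.4}$$

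*Proof.* Put $v_k=(x_k-x_{k+1})/\lambda_k$ and $\nu_k=v_k-g_k$. The characterization of the projection gives $\nu_k\in N_\Omega(x_{k+1})$. Since $x_k\in\Omega$ and $P_\Omega$ is nonexpansive, $\|v_k\|\le\|g_k\|$. Thus $x(t)\in\Omega$ and $\|x(t)-z(t)\|\le e(t)$.

For $t=T_k+\tau$ with $0\le\tau<\lambda_k$, define

$$b(t)=g_k^T(x(t)-z_k)+\nu_k^T(x(t)-x_{k+1}).$$

For every $y\in\Omega$ we have $\nu_k^T(x_{k+1}-y)\ge0$, and therefore

$$v_k^T(x(t)-y)\ge b(t)+g_k^T(z_k-y). \tag{3.5}$$

Substituting $x(t)=x_k-\tau v_k=x_{k+1}+(\lambda_k-\tau)v_k$ gives

$$\begin{aligned}
b(t)&=g_k^T(x_k-z_k)-\lambda_kg_k^Tv_k+(\lambda_k-\tau)\|v_k\|^2\\
&=a(t)+\tfrac12\lambda_k\|\nu_k\|^2+\big(\tfrac12\lambda_k-\tau\big)\|v_k\|^2.
\end{aligned}$$

The function $\frac12\lambda_k-\tau$ has a nonnegative integral over every initial segment of $[0,\lambda_k]$. Hence $\int_0^Tb\,dt\ge\int_0^Ta\,dt$. The same statements hold for the second chain.

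Apply (3.5) to the first chain with $y=\tilde x(t)$, and to the second with $y=x(t)$. Except at finitely many times,

$$\begin{aligned}
\frac{d}{dt}\,\tfrac12\|x-\tilde x\|^2
&\le-b-\tilde b-g^T(z-\tilde x)-\tilde g^T(\tilde z-x)\\
&=-b-\tilde b-(g-\tilde g)^T(z-\tilde z)+g^T(\tilde x-\tilde z)+\tilde g^T(x-z)\\
&\le-b-\tilde b+\|g\|\tilde e+\|\tilde g\|e,
\end{aligned}$$

where the last line uses (1.2). Integration proves (3.4). □

The last integral in (3.4) does not involve the distance between the chains. This is why the estimate remains useful when both escape to infinity.

Algorithm 2.1 generates a chain with $a=(1-\gamma/2)\ell_k\|g_k\|$ and $e\le3r_k\le3m\|g_k\|$. The reference sequence is a chain $(u_j,w_j,1)$ with $\tilde a=\frac12\|h_j\|^2$ and $\tilde e=2\|h_j\|$. Write $u(t)$ for its path, $h(t)=h_{\lfloor t\rfloor}(u)$, and $\ell(t)=\ell_k$ on $[T_k,T_{k+1})$. Put $B=2+3m$. If $N$ iterations are completed and $T\le T_N$, then (3.4) gives

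$$\tfrac12\|x(T)-u(T)\|^2+\int_0^T\Big[\big(1-\tfrac\gamma2\big)\ell\|g\|+\tfrac12\|h\|^2\Big]dt\le\tfrac12\|x_0-u\|^2+B\int_0^T\|g\|\|h\|\,dt. \tag{3.6}$$

We next estimate the reference residuals. We say that the *inward condition* holds if

$$F(x)^T\nu\ge0,\quad\forall x\in\Omega,\ \nu\in N_\Omega(x). \tag{3.7}$$

It holds automatically for $\Omega=\mathbb R^n$.

**Lemma 3.2.** *For all $u,u'\in\Omega$,*

$$\sum_{j\ge0}\|h_j(u)-h_j(u')\|^2\le\|u-u'\|^2. \tag{3.8}$$

*Moreover, the following hold for every $u\in\Omega$, with $R=\|u-x_0\|$.*

*(a) $\Delta_N\le R^2/N+2N\|F(u)\|^2$. Consequently, Assumption 3.1(1) holds if*

$$\inf_{x\in\Omega}(1+\|x\|)\|F(x)\|=0. \tag{3.9}$$

*(b) Under (3.7), $\|h_j(u)\|\le\|F(u)\|$ for all $j$, and so $\Delta_N\le R^2/N+\|F(u)\|^2$. In this case $\Delta_N\to0$ if $\inf_\Omega\|F\|=0$.*

*(c) If $F=\nabla f$ and $f_*=\inf_{\mathbb R^n}f>-\infty$, then $\Delta_N\le R^2/N+2(f(u)-f_*)$. In this case $\Delta_N\to0$ if $\inf_\Omega f=f_*$.*

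The weight in (3.9) is the one used by Cerami [16] in critical point theory. Every solvable problem satisfies (3.9).

*Proof.* Let primes refer to the sequence started at $u'$. Since $u_j=w_j+h_j$, monotonicity gives

$$\|u_j-u_j'\|^2\ge\|w_j-w_j'\|^2+\|h_j-h_j'\|^2\ge\|u_{j+1}-u_{j+1}'\|^2+\|h_j-h_j'\|^2.$$

Summation proves (3.8). Also $\|h_0\|^2=F(w_0)^T(u-w_0)\le F(u)^Th_0$, so

$$\|u_1-u\|\le\|h_0(u)\|\le\|F(u)\|. \tag{3.10}$$

(a) Taking $u'=u_1$ in (3.8) gives $\sum_j\|h_{j+1}-h_j\|^2\le\|F(u)\|^2$. Hence $\|h_j\|\le(1+\sqrt j)\|F(u)\|$. Since $(1+\sqrt j)^2\le2N$ for $j<N$, the bound follows.

Now assume (3.9), and let $A$ be any positive integer. Choose $u\in\Omega$ with $(1+R)\|F(u)\|\le1/A$, and put $N=A\lceil(1+R)^2\rceil$. Then $A\le N\le2A(1+R)^2$ and $\Delta_N\le1/A+4/A$. Thus $\liminf\Delta_N=0$.

(b) Put $\nu=w_j-u_{j+1}\in N_\Omega(u_{j+1})$. By (3.7) and (1.2),

$$0\le F(u_{j+1})^T\nu\le F(w_j)^T\nu=(u_j-u_{j+1})^T\nu-\|\nu\|^2\le-\|\nu\|^2.$$

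So $u_{j+1}=w_j$. Applying (3.10) at $u_{j+1}$ gives $\|h_{j+1}\|\le\|F(w_j)\|=\|h_j\|$, and the claim follows.

(c) The function $f$ is convex, and $w_j$ minimizes $f(w)+\frac12\|w-u_j\|^2$. Denote the minimum by $V_j=f(w_j)+\frac12\|h_j\|^2$. Then $V_0\le f(u)$. Since $u_{j+1}$ is the point of $\Omega$ nearest to $w_j$,

$$V_{j+1}\le f(w_j)+\tfrac12\|w_j-u_{j+1}\|^2\le V_j.$$

Therefore $\|h_j\|^2\le2(f(u)-f_*)$ for all $j$. □

The next two lemmas bound the direction and the step. They assume no bound on $x_k$ or $F_k$.

**Lemma 3.3.** *(a) Let $\zeta_2=\infty$ and let Assumption 3.1(2) hold. For each $\xi>0$ there is $K=K(\xi)$ such that $\|d_k\|\le K\|F_k\|$ whenever $\|F_k\|\ge\xi$.*

*(b) If $F$ is $L$-Lipschitz, then $\|d_k\|\le K\|F_k\|$ for all $k$, with $K=1+2Ls$.*

*Proof.* The case $k=0$ is clear. For $k\ge1$, put $D=\|d_{k-1}\|\ge\|F_{k-1}\|$. Then

$$\|x_k-x_{k-1}\|\le\gamma\ell_{k-1}\le2r_{k-1}\le2sD.$$

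Together with (2.2), this proves (b).

In case (a), (2.7) and (3.3) give

$$\|y_{k-1}\|\le(1+D)\,\omega(\min\{2sD,2/\sigma\}).$$

If $\|F_k\|\ge\xi$, then $\xi\le D+(1+D)\omega(2sD)$. The right side tends to zero with $D$, so $D\ge D_\xi$ for some constant $D_\xi>0$. By (2.2), we may take $K=1+(1+1/D_\xi)\omega(2/\sigma)$. □

**Lemma 3.4.** *(a) Let $\zeta_2=\infty$ and let Assumption 3.1(2) hold. For each $\xi>0$ there is $c(\xi)>0$ such that $\ell_k\ge c(\xi)$ whenever $\|F_k\|\ge\xi$.*

*(b) If $F$ is $L$-Lipschitz, there are constants $K',c_L>0$ such that $\|g_k\|\le K'\|F_k\|$ and*

$$\ell_k\ge\begin{cases}c_L\|F_k\|,&\zeta_2<\infty,\\ c_L\min\{1,\|F_k\|\},&\zeta_2=\infty.\end{cases}$$

*Proof.* If $\alpha_k=s$, then $r_k\ge s\|F_k\|$. Otherwise the point $z'=x_k+\rho^{-1}\alpha_kd_k$, at distance $r'=r_k/\rho$ from $x_k$, was rejected by (2.3). Write

$$\|F_k\|^2=(F(z')-F_k)^Td_k-F(z')^Td_k.$$

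With $K$ from Lemma 3.3, we obtain

$$\|F_k\|\le K\big[\|F(z')-F_k\|+\sigma r'\pi(\|F(z')\|)\big]. \tag{3.11}$$

(a) Since $\pi(t)\le\zeta_1+t$, inequalities (3.3) and (3.11) imply

$$\frac{\xi}{1+\xi}\le\frac{\|F_k\|}{1+\|F_k\|}\le K\big[\omega(r')+\sigma r'(1+\zeta_1+\omega(r'))\big].$$

The right side tends to zero with $r'$. Thus, whether or not $\alpha_k=s$, the distance $r_k$ is at least a positive constant depending on $\xi$. Now use $\ell_k\ge\sigma r_k^2$.

(b) Every trial point has residual at most $K'\|F_k\|$, where $K'=1+LsK$. Hence (3.11) gives

$$r_k\ge\|F_k\|\min\Big\{s,\frac{\rho}{K\,[L+\sigma\pi(K'\|F_k\|)]}\Big\}. \tag{3.12}$$

If $\zeta_2<\infty$ or $\|F_k\|\le1$, the minimum is at least a constant $c_1>0$. Then (2.5) gives

$$\ell_k\ge\frac{r_k^2}{m\|g_k\|}\ge\frac{c_1^2}{mK'}\|F_k\|.$$

If $\zeta_2=\infty$ and $\|F_k\|>1$, then $\pi(K'\|F_k\|)\le(\zeta_1+K')\|F_k\|$. So (3.12) bounds $r_k$ below by a positive constant, and (2.7) does the same for $\ell_k$. □

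We can now extend [5, Theorem 3.4]. Put

$$M=\lceil2m\rceil,\qquad C_0=\max\Big\{\frac{2M}{\gamma(2-\gamma)},\frac{4B^2}{(2-\gamma)^2}\Big\}.$$

**Theorem 3.5.** *Let $\zeta_1>0$ and $\zeta_2=\infty$, and let Assumption 3.1(2) hold.*

*(i) If $N\ge1$ iterations are completed, then for every $\xi>0$,*

$$\frac{\#\{k<N:\|F_k\|\ge\xi\}}{N}\le\frac{C_0}{c(\xi)^2}\,\Delta_{MN}. \tag{3.13}$$

*(ii) If Assumption 3.1(1) also holds, then every infinite run satisfies*

$$\liminf_{k\to\infty}\|F_k\|=0.$$

*In particular, the algorithm stops whenever $\epsilon>0$. If $\Delta_N\to0$, then $\{k:\|F_k\|\ge\xi\}$ has density zero for every $\xi>0$.*

*(iii) Suppose that (3.7) holds. For each $\epsilon>0$ there are constants $\delta_\epsilon,C_\epsilon>0$ such that, if $u\in\Omega$ and $\|F(u)\|\le\delta_\epsilon$, at most $C_\epsilon\|u-x_0\|^2$ iterations are completed. Thus the algorithm stops for every $\epsilon>0$ if and only if $\inf_\Omega\|F\|=0$. For Lipschitz $F$ and $\epsilon\le1$, one may take $\delta_\epsilon$ proportional to $\epsilon$ and $C_\epsilon$ proportional to $\epsilon^{-2}$.*

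*Proof.* (i) Fix $u\in\Omega$, and put $R=\|u-x_0\|$ and $\eta=\max_{j<MN}\|h_j(u)\|$. By (2.6), $T_N\le MN$. Apply (3.6) with $T=T_N$ and use $\lambda_k\|g_k\|=\gamma\ell_k$ to get

$$\gamma(2-\gamma)\sum_{k<N}\ell_k^2\le R^2+2B\gamma\eta\sum_{k<N}\ell_k.$$

Since $2B\gamma\eta\ell_k\le\frac12\gamma(2-\gamma)\ell_k^2+2\gamma B^2\eta^2/(2-\gamma)$, it follows that

$$\sum_{k<N}\ell_k^2\le\frac{2R^2}{\gamma(2-\gamma)}+\frac{4B^2N\eta^2}{(2-\gamma)^2}\le C_0N\Big(\frac{R^2}{MN}+\eta^2\Big).$$

Take the infimum over $u$ and apply Lemma 3.4(a).

(ii) Choose $N_i\to\infty$ with $\Delta_{N_i}\to0$, and put $N_i'=\lfloor N_i/M\rfloor$. Because $N\Delta_N$ is nondecreasing, $\Delta_{MN_i'}\le2\Delta_{N_i}$ for large $i$. So the left side of (3.13) tends to zero along $N_i'$. Hence, for every $\xi>0$, infinitely many $k$ satisfy $\|F_k\|<\xi$. The density statement follows directly from (3.13).

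(iii) Every completed iteration has $\|F_k\|\ge\epsilon$. By (3.13) and Lemma 3.2(b),

$$c(\epsilon)^2\le C_0\big(R^2/N+\|F(u)\|^2\big).$$

So we may take $\delta_\epsilon=c(\epsilon)/\sqrt{2C_0}$ and $C_\epsilon=2C_0/c(\epsilon)^2$. In the Lipschitz case, Lemma 3.4(b) permits $c(\epsilon)=c_L\epsilon$ for $\epsilon\le1$. The "only if" statement holds because the returned point is feasible and has residual at most $\epsilon$. □

Without constraints, the floor is unnecessary.

**Corollary 3.6.** *Let $\Omega=\mathbb R^n$ and let Assumption 3.1(2) hold. The unmodified method stops for every $\epsilon>0$ if and only if $\inf\|F\|=0$. More precisely, for each $\epsilon>0$ there are constants $\delta'_\epsilon,C'_\epsilon>0$ such that it completes at most $C'_\epsilon\|u-x_0\|^2$ iterations whenever $\|F(u)\|\le\delta'_\epsilon$.*

*Proof.* Since $z_k\in\Omega$, every completed iteration has $\|g_k\|\ge\epsilon$. Its accepted step therefore also satisfies (2.3) with $\zeta_1=\epsilon$. A step rejected with $\zeta_1=0$ is also rejected with $\zeta_1=\epsilon$. By induction, the completed iterations are also completed iterations of Algorithm 2.1 with $\zeta_1=\epsilon$ and $\zeta_2=\infty$. Theorem 3.5(iii) gives the bound. Necessity follows from the stopping tests. □

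For general $\Omega$, the symmetry of Lemma 3.1 yields a necessary and sufficient condition. Define

$$E_N=\sum_{k<N}\|F_k\|^2,\qquad S_N=\sum_{j<N}\|h_j(x_0)\|^2.$$

**Theorem 3.7.** *Let $F$ be $L$-Lipschitz and let $0<\zeta_1\le\zeta_2<\infty$. There are a constant $C$ and an integer constant $M'$ such that every infinite run satisfies*

$$E_N\le C\,S_{M'N}\quad\text{and}\quad S_N\le C\,E_{M'N},\qquad N\ge1. \tag{3.14}$$

*Consequently,*

$$\frac1N\sum_{k<N}\|F_k\|^2\to0\quad\Longleftrightarrow\quad\frac{S_N}{N}\to0, \tag{3.15}$$

*and the condition on the right depends only on $F$ and $\Omega$. Moreover, every run that completes $N$ iterations satisfies*

$$E_N/N\le2CM'\Delta_{M'N}. \tag{3.16}$$

*Proof.* By (2.5), (2.6) and Lemma 3.4(b),

$$\frac{c_L}{m}\|F_k\|\le\|g_k\|\le K'\|F_k\|,\qquad \ell_k\ge\frac{c_L}{K'}\|g_k\|,\qquad \underline\lambda:=\frac{\gamma c_L}{K'}\le\lambda_k\le2m. \tag{3.17}$$

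Take $u=x_0$ in (3.6), and put

$$c_2=\Big(1-\frac\gamma2\Big)\frac{c_L}{K'},\qquad G(T)=\Big(\int_0^T\|g\|^2dt\Big)^{1/2},\qquad H(T)=\Big(\int_0^T\|h\|^2dt\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives

$$\tfrac12\|x(T)-u(T)\|^2+c_2G(T)^2+\tfrac12H(T)^2\le B\,G(T)H(T). \tag{3.18}$$

Hence $G\le(B/c_2)H$ and $H\le2BG$.

Choose an integer $M'\ge\max\{2m,1/\underline\lambda\}$, so that $T_N\le M'N$ and $T_{M'N}\ge N$. Then

$$\underline\lambda\,\frac{c_L^2}{m^2}E_N\le G(T_N)^2\le\frac{B^2}{c_2^2}S_{M'N},\qquad S_N=H(N)^2\le4B^2G(N)^2\le8mB^2K'^2E_{M'N}.$$

This proves (3.14), and hence (3.15). The first inequality uses only $N$ completed iterations.

Finally, (3.8) shows that for every $u\in\Omega$,

$$\Big|\sqrt{S_N}-\Big(\sum_{j<N}\|h_j(u)\|^2\Big)^{1/2}\Big|\le\|x_0-u\|.$$

So the condition $S_N/N\to0$ is independent of $x_0$. The same estimate gives $S_N\le2N\Delta_N$, which proves (3.16). □

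In the unconstrained case, the iterates also determine $\inf\|F\|$ when it is positive.

**Corollary 3.8.** *In the setting of Theorem 3.7, let $\Omega=\mathbb R^n$, and let $\bar F$ be the least-norm element of the closure of $F(\mathbb R^n)$. Then every infinite run satisfies $(x_0-x_N)/T_N\to\bar F$.*

*Proof.* Pazy's theorem [10] states that, for a nonexpansive map $Q$ on $\mathbb R^n$, the sequence $-Q^jx/j$ converges to the unique least-norm element of the closure of the range of $I-Q$. The map $J$ is nonexpansive, and the range of $I-J$ is $F(\mathbb R^n)$. Hence $-u(T)/T\to\bar F$.

By (3.18) and Lemma 3.2(b),

$$\|x_N-u(T_N)\|^2\le\frac{2B^2}{c_2}H(T_N)^2\le\frac{2B^2}{c_2}\|F_0\|^2T_N.$$

Since $T_N\ge\underline\lambda N\to\infty$, the result follows. □

**Remark 3.9.** Formula (2.1) enters only through (2.2) and Lemma 3.3. The results therefore hold, with other constants, for all directions satisfying $F_k^Td_k\le-s_1\|F_k\|^2$ and $\|d_k\|\le s_2\|F_k\|$ with fixed $s_1,s_2>0$, as in the framework of [8]. In Lemma 3.4 one uses $r_k\ge ss_1\|F_k\|$ for a full step, $K=s_2/s_1$ in (3.11), and $K'=1+Lss_2$. In the setting of Theorem 3.7, either all these methods converge in mean square from all starting points, or none does from any.

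**Remark 3.10.** The known argument for solvable problems is the case $h\equiv0$. If $u=x^*$ solves (1.1), then (3.6) reads

$$\|x_N-x^*\|^2+\gamma(2-\gamma)\sum_{k<N}\ell_k^2\le\|x_0-x^*\|^2,$$

and its proof uses (1.2) only in the form $F(z)^T(z-x^*)\ge0$. The iterates are then bounded. Condition (3.3) is used only at $x=x_k$, where it now follows from continuity. For $\zeta_2=\infty$, Lemma 3.4(a) thus recovers the known conclusion $F_k\to0$ for solvable continuous pseudomonotone problems.

## 4. Examples

The first example shows that $\inf_\Omega\|F\|=0$ is not sufficient when there are constraints. It also shows that in (3.9) the weight cannot be replaced by one of smaller order, and zero cannot be replaced by a positive threshold.

**Example 4.1.** Write $x=(p,q,v)\in\mathbb R^3$ and let $\Omega=\{v\ge0\}$. On the convex set $D=\{p>0,\ |q|\le p/2,\ |v|\le2\}$, define

$$\phi(p,q,v)=-A\log(p^2-q^2)+\tfrac12\big(v+1-4q^2/p^2\big)^2,$$

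and put $\phi=+\infty$ elsewhere.

We first check convexity for large $A$. Scaling $(p,q)$ changes the formula only by an additive constant, so it suffices to examine its Hessian on the compact slice $p=1$. There the Hessian has the form $A\,\mathrm{diag}(W_1(q),0)+W_2(q,v)$. Both $W_1$ and $W_2$ are continuous, the $2\times2$ matrix $W_1$ is positive definite, and $(W_2)_{33}=1$. By a Schur complement, the Hessian is positive definite on the slice when $A$ is large. Fix such an $A$. Since $\phi\to\infty$ as $p\downarrow0$, the function $\phi$ is proper, closed and convex.

Let $F=I-\mathrm{prox}_\phi$. This map is monotone and $1$-Lipschitz, and $F(x+\xi)=\xi$ whenever $\xi\in\partial\phi(x)$ [15]. At $(p,p/2,0)$ the squared term vanishes, so $\xi_p=\frac{4A}{3p}(-2,1,0)$ is a subgradient. The points $u_p=(p,p/2,0)+\xi_p$ lie in $\Omega$ and satisfy

$$(1+\|u_p\|)\|F(u_p)\|\to10A/3\qquad(p\to\infty).$$

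Since $\phi$ is even in $q$, the maps $\mathrm{prox}_\phi$ and $F$ preserve the plane $q=0$, as does $P_\Omega$. A run started in this plane stays in it. For $v\ge0$, the third coordinate of $\mathrm{prox}_\phi(p,0,v)$ is $\min\{2,(v-1)/2\}$, so the third coordinate of $F(p,0,v)$ is at least $1/2$. Thus every feasible point generated has residual at least $1/2$, whatever the parameters.

Replacing $F$ by $cF(\cdot/c)$ preserves the failure, with $1/2$ replaced by $c/2$. It changes the above limit to $10Ac^2/3$, which can be arbitrarily small.

The second example shows that smoothness cannot replace Assumption 3.1(2) in Theorem 3.5(ii).

**Example 4.2.** Let $\Omega=\{(p,v)\in\mathbb R^2:v\ge0\}$ and $F=\nabla f$, where

$$f(p,v)=v+\sqrt{v^2+e^{-2p}}.$$

The function $f$ is smooth, convex and positive, and $f(p,0)\to0$ as $p\to\infty$. By Lemma 3.2(c), $\Delta_N\to0$. However, $\partial f/\partial v\ge1$ on $\Omega$, so $\|F_k\|\ge1$ for all $k$.

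The third example shows that the floor $\zeta_1>0$ is needed in Theorem 3.5(ii).

**Example 4.3.** Let $\Omega=\{(p,q,v)\in\mathbb R^3:v\ge0\}$. Put $a=(0,-1,1)^T$, $a'=(-1,0,1)^T$ and $b=1/(4\sigma s)$, and define

$$F(x)=\max\{0,b+a^Tx/s\}\,a+\psi(a'^Tx)\,a',\qquad \psi(t)=\frac b{100}\min\{1,e^t\}.$$

This map is monotone and Lipschitz continuous. Since $F(p,sb,0)=\psi(-p)a'$, condition (3.9) holds.

Run the unmodified method from $x_0=0$ with $\epsilon<b$. Suppose inductively that $x_i=(p_i,0,0)$ for all $i\le k$. Then $F_i=ba+\psi(-p_i)a'$, so $\sqrt2\,b\le\|F_i\|\le1.5b$. For $k\ge1$ we also have $\|y_{k-1}\|\le\sqrt2\,b/100$. By (2.2), $\|d_k+F_k\|\le\|F_k\|/100$, and hence

$$\|d_k+ba\|\le0.03b.$$

It follows that $a^Td_k\le-b$, so $F(x_k+sd_k)$ is a positive multiple of $a'$. The step $s$ is accepted because

$$-a'^Td_k\ge0.9b\ge3\sigma sb^2\ge\sigma s\|a'\|\|d_k\|^2.$$

The third coordinate of $z_k$ is negative, so Step 4 does not stop. For some $c_k>0$,

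$$x_{k+1}=P_\Omega[x_k-c_ka']=(p_k+c_k,0,0).$$

This completes the induction. The unmodified method never stops, and $\|F_k\|\ge\sqrt2\,b$ for all $k$. With any floor $\zeta_1>0$, the method stops for every $\epsilon>0$ by Theorem 3.5.

## 5. Applications to problems without exact solutions

In this section $0<\zeta_1\le\zeta_2<\infty$, and $N$ iterations are completed.

*Perturbed systems and fixed points.* If $F$ is Lipschitz continuous and (3.7) holds, then (3.16) and Lemma 3.2(b) give a constant $C_1$ with

$$\frac1N\sum_{k<N}\|F_k\|^2\le C_1\inf_{u\in\Omega}\Big\{\|F(u)\|^2+\frac{\|u-x_0\|^2}{N}\Big\}. \tag{5.1}$$

For example, suppose that $F$ is a perturbation of a system with solution $x^*\in\Omega$, and that $\|F(x^*)\|\le\delta$. The method then reaches a residual of order $\delta$ within $1+\|x^*-x_0\|^2/\delta^2$ iterations, even if the perturbed system is inconsistent. The attainable residual does not depend on $\|x^*-x_0\|$.

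Estimate (5.1) applies to $F=I-Q$ for every nonexpansive $Q:\mathbb R^n\to\mathbb R^n$ with $Q(\Omega)\subseteq\Omega$, whether or not $Q$ has a fixed point. Indeed, $F$ is monotone and $2$-Lipschitz, and $(x-Qx)^T\nu\ge0$ for $\nu\in N_\Omega(x)$. This covers the equation $\min\{z,Hz+c\}=0$, $z\ge0$, used for signal restoration in [5], for every $c$ and every symmetric positive semidefinite $H$ with $\|H\|\le2$.

*Separable logistic regression.* Let $\Omega=\mathbb R^n_+$ and $F=\nabla f$, where

$$f(x)=\frac1l\sum_{i=1}^l\log\big(1+e^{-a_i^Tx}\big).$$

Suppose that some $\bar u\in\Omega$ satisfies $a_i^T\bar u\ge1$ for all $i$. Then $F(x)^T\bar u<0$ everywhere, so (1.1) has no solution. On the other hand, $F$ is Lipschitz continuous and $0<f(t\bar u)\le e^{-t}$ for $t\ge0$. Lemma 3.2(c) with $u=(\log N)\bar u$, followed by (3.16), gives

$$\frac1N\sum_{k<N}\|F_k\|^2=O\Big(\frac{\log^2N}{N}\Big).$$

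## 6. Conclusions

Residual convergence of the derivative-free RMIL method does not require a solution. Under the continuity condition (3.3), the unmodified method on $\mathbb R^n$ meets every positive tolerance exactly when $\inf\|F\|=0$. Under the same condition and with a floor in the line search, the conclusion of [5, Theorem 3.4] extends to all asymptotically solvable constrained problems. For Lipschitz mappings and a line search clipped on both sides, (3.15) characterizes mean-square convergence on every closed convex set.

When no solution exists, our conclusions concern the lower limit, the density of large residuals, or the mean square. We do not prove that the whole sequence $\|F_k\|$ tends to zero. We also leave open whether Corollary 3.6 holds for merely continuous mappings.
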